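# From the Euler Characteristic to the Degree: Building Boolean Functions from Juntas with Disjoint Unions and Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monet proved that a Boolean function with zero Euler characteristic can be built, by disjoint unions and complements, from functions that each ignore a variable. A function of $n$ variables has zero Euler characteristic exactly when its real degree is at most $n-1$. We ask whether his theorem is the first case of a general law: can every function of degree $d$ be built from $d$-juntas? The law fails for a function of six variables. We prove that it holds for all monotone functions of degree at least $599n/600$ and, for large $n$, for all functions of degree at least $n-\log n/(10\log\log n)$. It also holds up to a constant factor along the iterated compositions of any fixed function of degree at least two. The monotone case follows from a result on inclusion–exclusion: for a monotone function of $n\ge 400$ variables, disjoint unions and complements can avoid any upward-closed family of at most $2^{n/50}$ cancelling terms, provided that all other terms may be used. Earlier general results avoided a single term.

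## 1 Introduction

The algorithm of Dalvi and Suciu [5] evaluates a safe union of conjunctive queries (UCQ) on a probabilistic database with the help of inclusion–exclusion. Some terms of the formula may be #P-hard, and the algorithm succeeds because their coefficients vanish. Knowledge compilation instead represents the lineage of the query as a *deterministic decomposable circuit* (d-D). Such a circuit can add the probabilities of disjoint events and subtract those of nested events, but each intermediate value must be the probability of an event. It is therefore unclear which cancellations a d-D can reproduce.

Monet [13] showed that it can reproduce those of the $\mathcal H$-queries. These queries are Boolean combinations $\varphi$ of $n$ simple queries, and their only hard term is the disjunction of all $n$. This term cancels when the Euler characteristic $\sum_{\nu\models\varphi}(-1)^{|\nu|}$ is zero. Monet proved that $\varphi$ is then *fragmentable*: it can be built by disjoint unions and complements from functions of at most $n-1$ variables.

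Up to sign, the Euler characteristic is the top coefficient of the multilinear polynomial of $\varphi$. Define the *fragmentation width* $\mathrm{fw}(\varphi)$ as the least $w$ such that $\varphi$ can be built by disjoint unions and complements from *$w$-juntas*, that is, functions depending on at most $w$ variables. Both operations are affine, so $\deg(\varphi)\le\mathrm{fw}(\varphi)$. Monet's theorem says that $\deg(\varphi)\le n-1$ implies $\mathrm{fw}(\varphi)\le n-1$. This suggests a question that we have not found in the literature:

> Is the fragmentation width of a Boolean function equal to its degree?

**Contributions, short version.** The answer is no in general. It is yes for monotone functions over a linear range of degrees, yes for all functions over an unbounded range, and asymptotically yes under composition. For monotone queries, this raises the number of hard terms that d-Ds are guaranteed to avoid from one to exponentially many, when the hard terms form an upward-closed family.

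**Contributions, long version.** Let $\varphi$ have $n$ variables.

1. There is a function of six variables with degree $3$ and fragmentation width at least $4$ (Proposition 3.5).
2. If $\varphi$ is monotone and $n\ge400$, then any upward-closed family of at most $2^{n/50}$ cancelling terms can be avoided, using the terms outside the family (Theorem 5.1). In particular, $\mathrm{fw}(\varphi)=\deg(\varphi)$ for monotone $\varphi$ of degree at least $599n/600$.
3. For every $\varphi$, we have $\min(\lfloor (n-\deg\varphi)/2\rfloor,\lfloor n/600\rfloor)\le n-\mathrm{fw}(\varphi)\le n-\deg\varphi$ (Theorem 6.1).
4. For every fixed $\varphi$ of degree $d\ge2$, the $r$-fold composition of $\varphi$ has fragmentation width $\Theta(d^r)$ (Theorem 6.2).
5. For large $n$ and every $\varphi$ of degree at least $n-\log n/(10\log\log n)$, we have $\mathrm{fw}(\varphi)=\deg(\varphi)$ (Theorem 7.1).

We have not optimized the constants.

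Monet's proof toggles edges of the hypercube. The analogous process with squares can be stuck from the start (Example 3.6), so we proceed differently. We replace the Euler characteristic by a vector, with one entry for each forbidden term, and we order the satisfying valuations so that the partial sums of this vector stay small. We cancel each partial sum with a small auxiliary set, which is removed at the next step. This reduces the problem to small sets, and we handle those by induction on the dimension of the subcubes that compose them. What remains is to find room for the auxiliary sets.

**The difference with earlier work.** Avoiding more than one hard term was left as future work in [13, Section 7]. Amarilli, Monet and Suciu [2, Theorem 6.2] showed how to avoid one cancelling term in an arbitrary position. They also conjectured that all cancelling terms can be avoided at once. Wilhelm [17] refuted this conjecture, and proved it for intersection lattices of depth at most three. Our results are consistent with his, because we forbid a prescribed family of terms and may use the others even when they cancel. Recent lower bounds for d-Ds [4] and d-DNNFs [11] address the complementary problem of what cannot be compiled.

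Several ingredients come from elsewhere. The path in Section 4.3 is Monet's chainkilling path, with subcubes in place of valuations. Auxiliary sets that correct a small error are in the spirit of absorption in design theory [9] and of local decodability in [10]. Indeed, the functions of degree at most $n-t$ correspond to certain simple $[t-1]$-trades [7]. Our use of the Steinitz lemma is familiar from integer programming [6], and dissociated sets are a standard tool of additive combinatorics [16]. Lemma 7.2 adapts the block sensitivity argument of Nisan and Szegedy [14]. Our two examples are based on known functions, due to Kushilevitz (see [15]) and Ambainis [3].

**Paper structure.** Section 2 contains preliminaries. Section 3 defines fragmentability relative to a family of forbidden terms and gives the counterexample. We treat small sets in Section 4, monotone functions in Section 5, and arbitrary functions in Sections 6 and 7. Section 8 lists open problems.

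## 2 Preliminaries

**Boolean functions.** Let $V$ be a set of $n$ variables. A *valuation* is a subset of $V$. We identify a Boolean function with its set of satisfying valuations. It is *monotone* if this set is closed under supersets. Its *degree* is that of the real multilinear polynomial representing it. For $A\subseteq2^V$ and $T\subseteq V$, put
$$e_T(A)=\sum_{\nu\in A,\ \nu\supseteq T}(-1)^{|\nu|}.$$
Thus $e_\emptyset$ is the Euler characteristic. Writing $x_i=1-(1-x_i)$ in the indicator of each valuation gives the inclusion–exclusion formula
$$\varphi=\sum_{T\subseteq V}(-1)^{|T|}\,e_T(\varphi)\prod_{i\notin T}(1-x_i).\tag{1}$$
The term indexed by $T$ is the negation of $\bigvee_{i\notin T}x_i$.

**Cubes and products.** For disjoint $S,z\subseteq V$, the set $[S;z]=\{z\cup\nu:\nu\subseteq S\}$ is an *$S$-cube*. Its *dimension* is $|S|$ and its *sign* is $(-1)^{|S|+|z|}$. We have
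$$e_T([S;z])=\begin{cases}(-1)^{|S|+|z|}&\text{if }S\subseteq T\subseteq S\cup z,\\0&\text{otherwise.}\end{cases}\tag{2}$$
For disjoint $V_1,V_2\subseteq V$ and $A_i\subseteq 2^{V_i}$, let $A_1\otimes A_2=\{\nu_1\cup\nu_2:\nu_i\in A_i\}$. If $T\subseteq V_1\cup V_2$, then
$$e_T(A_1\otimes A_2)=e_{T\cap V_1}(A_1)\,e_{T\cap V_2}(A_2),\tag{3}$$
and otherwise the left side is zero.

**Knowledge compilation.** A d-D is a circuit with $\wedge$-, $\vee$- and $\neg$-gates in which the inputs of each $\wedge$-gate use disjoint sets of variables and the inputs of each $\vee$-gate are mutually exclusive. The *lineage* of a Boolean query on a database is the Boolean function that says which subdatabases satisfy the query. We write d-D(PTIME) for the class of queries whose lineage can be computed as a d-D in time polynomial in the database.

**Three classical results.** Throughout, $\|\cdot\|$ is the maximum norm and $\log$ is in base two.

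- *Steinitz lemma* [8]. Vectors of $\mathbb R^m$ that have norm at most $\beta$ and sum to zero can be ordered so that every partial sum has norm at most $m\beta$.
- *Markov's inequality for polynomials* (see [14]). If a univariate polynomial $f$ of degree $r$ satisfies $|f|\le1$ on $[0,1]$, then $|f'|\le2r^2$ on $[0,1]$.
- *Zero sums* (van Emde Boas and Kruyswijk; see [1, Theorem 1.1]). Every sequence of at least $q(1+m\ln q)$ vectors of $\mathbb Z^m$ has a nonempty subsequence whose sum is in $q\mathbb Z^m$.

## 3 Fragmentability Relative to a Complex

### 3.1 Definition

A *complex* is a nonempty family $\Gamma\subsetneq2^V$ that is closed under subsets. It indexes the forbidden terms of (1), so a disjunction that contains a forbidden one is also forbidden.

**Definition 3.1.** The *Euler vector* of $A\subseteq2^V$ is $e(A)=(e_T(A))_{T\in\Gamma}\in\mathbb Z^\Gamma$. We call $A$ *$\Gamma$-balanced* if $e(A)=0$. The *$\Gamma$-fragmentable* sets form the smallest family that contains every $S$-cube with $S\notin\Gamma$ and is closed under complements and disjoint unions.

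We omit $\Gamma$ when it is clear, and write $e(\nu)$ for $e(\{\nu\})$. If $A'\subseteq A$ are both fragmentable, then so is $A\setminus A'=\neg(\neg A\sqcup A')$.

For $1\le t\le n$, let $\Gamma_t=\{T:|T|<t\}$. By (1), $\varphi$ is $\Gamma_t$-balanced if and only if $\deg\varphi\le n-t$. It is $\Gamma_t$-fragmentable if and only if $\mathrm{fw}(\varphi)\le n-t$, because an $(n-t)$-junta is a disjoint union of $t$-dimensional cubes. Monet's theorem [13, Corollary 5.4] says that the two notions coincide for $\Gamma_1=\{\emptyset\}$.

### 3.2 First properties

**Proposition 3.2.** *Fragmentable sets are balanced. Both properties are invariant under negating a variable.*

*Proof.* By (2), every $S$-cube with $S\notin\Gamma$ is balanced, including $2^V$. The first claim follows because $e$ is additive.

A set $A$ is balanced exactly when $\sum_{\nu\in A}(-1)^{|\nu|}p(\nu)=0$ for every $p$ in the span of the monomials $\prod_{i\in T}x_i$ with $T\in\Gamma$. This span is stable under $x_i\mapsto1-x_i$, and so is the family of $S$-cubes. ∎

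Given Boolean queries $(Q_i)_{i\in V}$, let $Q_\varphi$ be the result of substituting them into $\varphi$. The next statement extends [13, Proposition 4.4].

**Proposition 3.3.** *Suppose that $\bigvee_{i\notin S}Q_i$ is in d-D(PTIME) for every $S\notin\Gamma$. If $\varphi$ is $\Gamma$-fragmentable, then $Q_\varphi$ is in d-D(PTIME).*

*Proof.* The family of functions $\psi$ with $Q_\psi$ in d-D(PTIME) is closed under complements and disjoint unions. By assumption it contains $[S;\emptyset]$ for all $S\notin\Gamma$. It then contains $[S;z]$, by induction on $|z|$, because
$$[S;z]=[S\cup z;\emptyset]\setminus\bigsqcup_{z'\subsetneq z}[S;z'].\qquad∎$$

**Example 3.4.** The $\mathcal H$-queries are built from conjunctive queries $h_{k,0},\dots,h_{k,k}$. Their disjunction is #P-hard, and every proper subdisjunction is in d-D(PTIME) [13, Section 3.1]. Let $\Gamma$ be a complex whose members have size at most $n-2$. For each $T\in\Gamma$, take such a list of queries over fresh relations, indexed by $V\setminus T$. Let $Q_i$ be the disjunction of all the queries with index $i$.

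If $S\in\Gamma$, then $\bigvee_{i\notin S}Q_i$ contains a whole list and is #P-hard. Otherwise it is a disjunction of queries of d-D(PTIME) over disjoint relations, so it is in d-D(PTIME) by De Morgan's law. Hence every such complex occurs as the family of hard terms.

### 3.3 Two obstacles

Balanced sets need not be fragmentable.

**Proposition 3.5.** *There is a function $\kappa$ of six variables with $\deg\kappa=3$ and $\mathrm{fw}(\kappa)\ge4$.*

*Proof.* Let $V=\{0,\dots,5\}$. Let $\kappa$ consist of $\emptyset$, all sets of size four or five, and the triples
$$012,\ 023,\ 034,\ 045,\ 015,\ 124,\ 235,\ 134,\ 245,\ 135.$$
This is the negation of Kushilevitz's function. Each element lies in five of the triples and each pair lies in two. So each 5-set contains five triples and each 4-set contains two. No two triples are complementary, so the map $\nu\mapsto V\setminus\nu$ exchanges $\kappa$ and $\neg\kappa$.

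Up to sign, the coefficient of $\prod_{i\in U}x_i$ in a function $A$ is $\sum_{\nu\in A,\,\nu\subseteq U}(-1)^{|\nu|}$. For $\kappa$ and $|U|=4,5,6$, this sum is respectively $1-2+1$, $1-5+5-1$ and $1-10+15-6$. For an unlisted triple $U$ it is $1$. Thus $\deg\kappa=3$.

Suppose that $A\subseteq\kappa$ contains $\emptyset$ and has degree at most $3$. Let $a_j$ count its valuations of size $j$. Adding the vanishing sums over all $U$ of size $4$, of size $5$ and of size $6$ gives
$$15-3a_3+a_4=0,\qquad 6-3a_3+2a_4-a_5=0,\qquad 1-a_3+a_4-a_5=0.$$
The only solution is $(a_3,a_4,a_5)=(10,15,6)$, so $A=\kappa$.

Hence $\kappa$ is not a disjoint union of two nonempty sets of degree at most $3$, and by symmetry neither is $\neg\kappa$. The sets of degree at most $3$ other than $\kappa$ and $\neg\kappa$ are therefore closed under complements and disjoint unions. They include all 3-juntas, since $\kappa$ contains $\emptyset$ but no singleton and so depends on all six variables. ∎

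The second obstacle concerns the method. For $\Gamma_2$, the analogue of the transformation of [13] would add or remove one square at a time.

**Example 3.6.** In $\pm1$ notation, Ambainis's function is $(z_1z_2+z_2z_3+z_3z_4-z_4z_1)/2$. At any point, one of the four summands has a different sign from the other three. Flipping one variable preserves the value exactly when the variable occurs in that summand, and flipping both of its variables changes the value. So the function is constant on no square. The same is true of its product with $z_5\cdots z_n$, which has degree $n-2$. For every $n\ge4$, we thus have a $\Gamma_2$-balanced function to which no square can be added and from which none can be removed.

## 4 Small Balanced Sets

In this section and the next, we fix a complex $\Gamma$, put $m=|\Gamma|$, and assume
$$n\ge400\quad\text{and}\quad m\le2^{n/50}.\tag{$*$}$$
This holds for $\Gamma_t$ when $1\le t\le n/600$, since then $|\Gamma_t|\le(\mathrm en/t)^t\le(600\mathrm e)^{n/600}\le 2^{n/50}$.

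Put $h=\lfloor n/40\rfloor$ and $M=2^h$. Then $M\ge1024$, $2m\le M$ and $n<M$. Every $S\in\Gamma$ satisfies $2^{|S|}\le m$, so $|S|<h$. We call a set of valuations *small* if it has at most $M^5$ elements. Our goal is the following statement.

**Proposition 4.1.** *Under $(*)$, every small balanced set is fragmentable.*

### 4.1 Realizing an Euler vector

We first find many balanced sets through one valuation.

**Lemma 4.2 (Flower lemma).** *Let $J\subseteq V$ have size $uh$, for an integer $u\ge1$. There are at least $M^{u-1}/2$ balanced subsets of $2^J$, each of size $M$ and containing the valuation $\emptyset$, such that no two share another valuation.*

*Proof.* Identify $2^J$, under symmetric difference, with the additive group of $\mathbb F_M^u$. Consider the $N=(M^u-1)/(M-1)\ge M^{u-1}$ lines through the origin.

Let $T\in\Gamma$ with $T\subseteq J$. The map $\nu\mapsto|\nu\setminus T|\bmod2$ is $\mathbb F_2$-linear, and it is nonzero because $|T|<h$. It can therefore be written $\nu\mapsto\mathrm{Tr}(a\cdot\nu)$ with $a\ne0$. It vanishes on a line exactly when that line lies in the hyperplane $a\cdot\nu=0$, which happens for at most $N/M$ lines.

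Since $m\le M/2$, there are at least $N/2$ lines $F$ on which none of these maps vanishes identically. For such a line, $\sum_{\nu\in F}(-1)^{|\nu\setminus T|}=0$ for all $T\in\Gamma$ with $T\subseteq J$. For these $T$, we get
$$e_T(F)=2^{-|T|}\sum_{T'\subseteq T}(-1)^{|T'|}\sum_{\nu\in F}(-1)^{|\nu\setminus T'|}=0.$$
For $T\not\subseteq J$, we have $e_T(F)=0$ trivially. ∎

A *frame* is a choice, for each $S\in\Gamma$, of a set $J_S\subseteq V\setminus S$ of size $16h$. Its *region* is $\bigcup_{S\in\Gamma}2^{S\cup J_S}$.

**Lemma 4.3 (Realization lemma).** *Fix a frame. Let $v\in\mathbb Z^\Gamma$ with $\|v\|\le M$, and let $X\subseteq2^V$ with $|X|\le M^6$. The region contains a set $R$, disjoint from $X$, with $e(R)=v$ and $|R|\le M^5/4$. Moreover, $R$ is a disjoint union of cubes, each of which is an $S$-cube for some $S$ with $v_S\ne0$.*

*Proof.* Fix $S\in\Gamma$ and split $J_S$ into two halves of size $8h$. Apply Lemma 4.2 to each half and delete $\emptyset$ from the resulting sets. This gives pairwise disjoint sets $Y_1,\dots,Y_r$ on the first half and $Y'_1,\dots,Y'_r$ on the second, with $r=M^7/2$. Each has $e_\emptyset=-1$, and $e_T=0$ for all other $T\in\Gamma$.

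Let $\mathbf 1_S$ be the unit vector at $S$. By (2) and (3),
$$e(2^S\otimes Y_a)=-(-1)^{|S|}\mathbf 1_S,\qquad e(2^S\otimes Y_a\otimes Y'_a)=(-1)^{|S|}\mathbf 1_S.$$
So each of $\mathbf 1_S$ and $-\mathbf 1_S$ is the Euler vector of $r$ pairwise disjoint subsets of the region. Each subset is a disjoint union of $S$-cubes and has size at most $mM^2$.

For each $S$, greedily choose $|v_S|$ such subsets with the sign of $v_S$, avoiding $X$ and all earlier choices. The total size is at most $m\cdot M\cdot mM^2\le M^5/4$. At most $M^6+M^5/4<r$ valuations are ever excluded, so a choice is always available. ∎

### 4.2 Telescoping

**Lemma 4.4 (Telescoping lemma).** *Let $A=A_1\sqcup\dots\sqcup A_p$. For $0\le i\le p$, let $R_i$ and $R'_i$ be sets disjoint from $A$, both empty when $i\in\{0,p\}$. Suppose that for $1\le i\le p$:*

- *the sets $R_{i-1},R'_{i-1},R_i,R'_i$ are pairwise disjoint;*
- *the sets $R_i\cup R'_i$ and $R'_{i-1}\cup A_i\cup R_i$ are fragmentable.*

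*Then $A$ is fragmentable.*

*Proof.* Let $G_i=A_1\cup\dots\cup A_i\cup R_i$. Then $G_0$ is empty, $G_p=A$, and
$$G_i=\big(G_{i-1}\sqcup(R'_{i-1}\cup A_i\cup R_i)\big)\setminus(R_{i-1}\cup R'_{i-1}),$$
where the removed set is contained in the first. We conclude by induction on $i$. ∎

In every application, $A$ is balanced and we take
$$e(R'_i)=-e(R_i)=s_i,\qquad\text{where }s_i=e(A_1)+\dots+e(A_i).\tag{4}$$
The sets in the second condition are then balanced. We choose $R_1,R'_1,R_2,\dots$ in this order, and the first condition holds if each of them avoids the previous three.

### 4.3 Proof of Proposition 4.1

We prove the following statement by downward induction on $j$.

> $(P_j)$ Every small balanced set that is a disjoint union of cubes of dimension at least $j$ is fragmentable.

Statement $(P_{n+1})$ concerns only the empty set, and $(P_0)$ is the proposition. Fix a frame, assume $(P_{j+1})$, and let $A$ be as in $(P_j)$, with a fixed partition into cubes. The $S$-cubes with $S\notin\Gamma$ are fragmentable and balanced, so we may assume that none occurs.

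*Pieces.* Let $S\in\Gamma$ have size $j$. By (2), $e_S(A)$ is the sum of the signs of the $S$-cubes in the partition. This sum is zero, so we can group these cubes into pairs of opposite signs. A *piece* is either the union of such a pair or a cube of the partition of dimension greater than $j$.

A piece has at most $2m\le M$ elements. By (2), its Euler vector has entries in $\{-1,0,1\}$ and vanishes at all $T$ with $|T|\le j$. By the Steinitz lemma, we can order the pieces as $A_1,\dots,A_p$ so that $\|s_i\|\le m$ for all $i$.

*Paths.* Suppose that $A_i=[S;z]\cup[S;z']$ is a pair. Take a shortest path $z=z_0,\dots,z_\ell=z'$ in the hypercube on $V\setminus S$. The signs are opposite, so $\ell$ is odd. Put
$$U_i=\bigcup_{a=0}^{\ell}[S;z_a],\qquad U'_i=U_i\setminus A_i.$$
Grouping the path as $z_0z_1,\ z_2z_3,\dots$ writes $U_i$ as a disjoint union of cubes of dimension $j+1$. Grouping its interior as $z_1z_2,\ z_3z_4,\dots$ does the same for $U'_i$. If $A_i$ is a single cube, put $U_i=A_i$ and $U'_i=\emptyset$.

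In both cases $|U_i|\le M|A_i|/2$. So $\bigcup_iU_i$ contains $A$ and has at most $M^6/2$ elements.

*Auxiliary sets.* By Lemma 4.3, choose sets $R_i,R'_i$ satisfying (4), each avoiding $\bigcup_iU_i$ and the previous three. They are disjoint unions of cubes of dimension greater than $j$, because $s_i$ vanishes at all $T$ with $|T|\le j$. Hence $R_i\cup R'_i$ is fragmentable by $(P_{j+1})$.

By Lemma 4.4, it remains to show that $A_i\cup W$ is fragmentable, where $W=R'_{i-1}\cup R_i$. The vector $e(U'_i)$ has norm at most $n<M$ and vanishes at all $T$ with $|T|\le j$. Lemma 4.3 therefore gives a disjoint union $W'$ of cubes of dimension greater than $j$, avoiding $U_i\cup W$, with $e(W')=-e(U'_i)$. The two sets
$$U'_i\cup W'\qquad\text{and}\qquad U_i\cup W\cup W'=(A_i\cup W)\sqcup(U'_i\cup W')$$
are balanced. Both are disjoint unions of cubes of dimension greater than $j$, and both have size at most $M^2+3M^5/4\le M^5$. By $(P_{j+1})$ they are fragmentable, and so is their difference $A_i\cup W$. ∎

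## 5 Monotone Functions

We now come to the main result.

**Theorem 5.1.** *Let $n\ge400$ and let $\Gamma$ be a complex with $|\Gamma|\le2^{n/50}$. A monotone function is $\Gamma$-fragmentable if and only if it is $\Gamma$-balanced.*

We record two consequences before proving it. The first is the case $\Gamma=\Gamma_t$, and the second follows from Proposition 3.3.

**Corollary 5.2.** *If $\varphi$ is monotone and $\deg\varphi\ge599n/600$, then $\mathrm{fw}(\varphi)=\deg\varphi$.*

**Corollary 5.3.** *Let $\Gamma$ satisfy $(*)$, and suppose that $\bigvee_{i\notin S}Q_i$ is in d-D(PTIME) for every $S\notin\Gamma$. If $\varphi$ is monotone and all terms of (1) indexed by $\Gamma$ cancel, then $Q_\varphi$ is in d-D(PTIME).*

For the proof, we first show that a balanced set of any size is fragmentable if it leaves room for the auxiliary sets.

**Lemma 5.4 (Room lemma).** *Under $(*)$, a balanced set $A$ that is disjoint from the region of some frame is fragmentable.*

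*Proof.* Take the singletons of $A$ as pieces, and order them by the Steinitz lemma so that $\|s_i\|\le m$. Lemma 4.3 gives sets $R_i,R'_i$ satisfying (4), each avoiding the previous three. They lie in the region, so they avoid $A$. The sets $R_i\cup R'_i$ and $R'_{i-1}\cup A_i\cup R_i$ are small and balanced. Apply Proposition 4.1 and Lemma 4.4. ∎

Monotonicity allows us to clear a region.

*Proof of Theorem 5.1.* One direction is Proposition 3.2. For the other, let $A$ be monotone and balanced, and let $Z$ be the region of any frame. Then $|Z|\le m^2M^{16}\le M^{18}/4$, and each valuation in $Z$ has size at most $17h$.

We process the valuations $\nu\in A\cap Z$ one at a time. Choose $J\subseteq V\setminus\nu$ of size $20h$, and consider the sets $\{\nu\}\otimes F$, where $F$ ranges over the sets that Lemma 4.2 gives for $J$. There are at least $M^{19}/2$ of them, and any two meet exactly in $\nu$. Each has size $M$, is balanced by (3), and is contained in $A$ by monotonicity.

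The union of $Z$ and the sets chosen so far has at most $M|Z|\le M^{19}/4$ elements. So we can choose a set $F_\nu=\{\nu\}\otimes F$ that meets this union only in $\nu$. Each earlier set $F_\mu$ meets $Z$ only in $\mu$, so it does not contain $\nu$. The chosen sets are therefore pairwise disjoint.

Each $F_\nu$ is fragmentable by Proposition 4.1. The remainder $A\setminus\bigcup_\nu F_\nu$ is balanced and disjoint from $Z$, so it is fragmentable by Lemma 5.4. ∎

## 6 Bounds for Arbitrary Functions

### 6.1 Statements

Without monotonicity, we can make room at the cost of a factor of two.

**Theorem 6.1.** *If $1\le t\le n/600$ and $\deg\varphi\le n-2t$, then $\mathrm{fw}(\varphi)\le n-t$.*

Under composition, the copies of a function make room for one another. We write $\psi\circ\varphi$ for the result of substituting copies of $\varphi$, on disjoint sets of variables, for the variables of $\psi$. Let $\varphi^{\circ0}$ be a single variable and $\varphi^{\circ r}=\varphi^{\circ(r-1)}\circ\varphi$.

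**Theorem 6.2.** *Let $\varphi$ have $n$ variables and degree $d\ge1$, and let $c=600n^2$. For every Boolean function $\psi$,*
$$\mathrm{fw}(\psi\circ\varphi)\le d\cdot\mathrm{fw}(\psi)+c.$$
*In particular, if $d\ge2$, then $d^r\le\mathrm{fw}(\varphi^{\circ r})\le(c+1)d^r$ for all $r$.*

For $d\ge2$, the degree is thus the limit of $\mathrm{fw}(\varphi^{\circ r})^{1/r}$, a quantity defined without polynomials. For instance, $\mathrm{fw}(\kappa)\ge4$, yet $\mathrm{fw}(\kappa^{\circ r})=\Theta(3^r)$.

### 6.2 Proofs

Both theorems rest on the following case of the room lemma.

**Lemma 6.3.** *Assume $(*)$ and let $Y\notin\Gamma$. A balanced set $A$ whose valuations all agree on $Y$ is fragmentable.*

*Proof.* By Proposition 3.2, we may assume that every valuation of $A$ contains $Y$. For each $S\in\Gamma$ there is some $y\in Y\setminus S$, because $\Gamma$ is closed under subsets. Choose $J_S$ so that it does not contain $y$. Then $A$ is disjoint from $2^{S\cup J_S}$, and Lemma 5.4 applies. ∎

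*Proof of Theorem 6.1.* Fix a set $Y$ of $t$ variables, and split $\varphi$ into $2^t$ parts according to their values. Each part is the product of $\varphi$ with $t$ literals, so it has degree at most $n-t$. Apply Lemma 6.3 to each part, with $\Gamma=\Gamma_t$. ∎

*Proof of Theorem 6.2.* We use the following observation twice.

> (†) If $\mathrm{fw}(\rho)\le w$, then the family of functions $\theta$ with $\mathrm{fw}(\theta\wedge\rho)\le w$ is closed under complements and disjoint unions.

This holds because $\neg\theta\wedge\rho=\rho\setminus(\theta\wedge\rho)$. It implies that taking the conjunction with $a$ literals increases the width by at most $a$.

Let $\omega(r)$ be the largest width of a Boolean combination of $r$ copies of $\varphi$ on disjoint variables. Substitution preserves complements and disjoint unions, so $\mathrm{fw}(\psi\circ\varphi)\le\omega(\mathrm{fw}(\psi))$. We prove $\omega(r)\le rd+c$ by induction on $r$.

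Put $t=n-d$ and $N=600n$. If $t=0$ or $r\le N$, the trivial bound $\omega(r)\le rn$ suffices. Otherwise, by taking disjoint unions, it is enough to treat a conjunction $\ell_1\wedge\dots\wedge\ell_r$, where $\ell_i$ is the $i$-th copy or its negation.

Let $x$ be the variables of the first copy, and consider
$$g(x,y)=\ell_1(x)\wedge y_1\wedge\dots\wedge y_{N-n}.$$
This function has $N$ variables and degree $N-t$, with $t\le N/600$. Its satisfying valuations agree on $y_1,\dots,y_t$. By Lemma 6.3, it can be built from $(N-t)$-juntas.

For a function $\theta(x,y)$, let $\hat\theta$ be the result of substituting $\ell_{i+1}$ for each $y_i$. Let $\rho$ be the conjunction of the $\ell_i$ with $i>N-n+1$. We must bound the width of $\hat g\wedge\rho$. By induction, $\mathrm{fw}(\rho)\le rd+c$. By (†), it therefore suffices to bound the width of $\hat\theta\wedge\rho$ when $\theta$ is an $(N-t)$-junta.

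For some $0\le j\le t$, such a junta ignores $j$ of the variables $y$ and $t-j$ of the variables $x$. Split $\hat\theta\wedge\rho$ according to the values of the other $d+j$ variables of $x$. Each part is the conjunction of $d+j$ literals with a Boolean combination of $r-1-j$ copies. Its width is at most
$$d+j+(r-1-j)d+c\le rd+c.$$

For the last assertion, the upper bound follows by iterating $\mathrm{fw}(\varphi^{\circ r})\le d\cdot\mathrm{fw}(\varphi^{\circ(r-1)})+c$. The lower bound holds because $\deg\varphi^{\circ r}=d^r$. ∎

## 7 Equality for Arbitrary Functions

When the forbidden terms are close enough to the full disjunction, we need neither monotonicity nor the factor of two.

**Theorem 7.1.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $t=\lfloor\log n/(10\log\log n)\rfloor$ and let $\Gamma\subseteq\Gamma_t$ be a complex. Then every $\Gamma$-balanced set is $\Gamma$-fragmentable. In particular, $\mathrm{fw}(\varphi)=\deg\varphi$ whenever $\deg\varphi\ge n-t$.*

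Let $A$ be balanced. The $t$-dimensional cubes are fragmentable and balanced, so we may remove such cubes from $A$ until it contains none. Then $B=2^V\setminus A$ is balanced and meets every $t$-dimensional cube.

We will build the auxiliary sets inside $B$. We do not control its structure, and its valuations may not generate all of $\mathbb Z^\Gamma$. We therefore realize only the multiples of a suitable integer $q$.

Throughout, $n$ is large. We call a number *moderate* if its absolute value is at most $2^{n^{0.3+o(1)}}$, where the $o(1)$ term depends only on $n$. A product of $n^{o(1)}$ uniformly moderate numbers is moderate. Put $L=2t^3$. Then $2^t=n^{o(1)}$, and both $2^L$ and $m=|\Gamma|\le(n+1)^t$ are moderate. In particular $(*)$ holds, and sets of moderate size are small.

### 7.1 Spanning locally

**Lemma 7.2.** *There is a moderate $H$ with the following property. For every $L$-dimensional cube $C$ and every $\nu\in C$, there is an integer $a$ with $1\le a\le H$ such that $a\,e(\nu)$ is an integer combination of the vectors $e(\mu)$, $\mu\in B\cap C$, with coefficients of absolute value at most $H$.*

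*Proof.* We first show that no nonzero multilinear polynomial $p$ of degree less than $t$ on $C$ vanishes on $B\cap C$. Suppose that $p$ does. Scale it so that $|p|\le1$ on $C$ and $p(\xi)=1$ for some $\xi\in C$.

Split the free variables of $C$ into $b=2t^2$ groups of size $t$. The cube through $\xi$ spanned by the $i$-th group meets $B$. So flipping some subset $D_i$ of that group in $\xi$ gives a zero of $p$. For $y\in\{0,1\}^b$, let $\tilde p(y)$ be the value of $p$ after flipping in $\xi$ all the sets $D_i$ with $y_i=1$.

The multilinear polynomial $\tilde p$ has degree less than $t$ and satisfies $|\tilde p|\le 1$ on $[0,1]^b$. It equals $1$ at the origin and $0$ at each unit vector. Hence $f(s)=\tilde p(s,\dots,s)$ satisfies $|f|\le1$ on $[0,1]$ and $f'(0)=-2t^2$. This contradicts Markov's inequality.

Let $\sigma$ be the number of monomials of degree less than $t$ in the free variables of $C$. Then $\sigma\le(L+1)^t\le(\log n)^{3t}\le n^{0.3}$. We have shown that the 0/1 vectors of values of these monomials at the points of $B\cap C$ span $\mathbb Q^\sigma$. Choose a basis among them, and express the vector of $\nu$ in this basis by Cramer's rule. All determinants involved have absolute value at most $H=\sigma!$, which is moderate.

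Finally, on $C$, each coordinate $e_T(\mu)$ is $(-1)^{|\mu|}$ times a polynomial in $\mu$ of degree less than $t$. So the same relation holds for the Euler vectors, up to the signs of the coefficients. ∎

### 7.2 Generating a lattice

Integer combinations may use a valuation many times, whereas a set can use it only once. We therefore set aside many substitutes for each valuation.

Call a set $Z$ of valuations *dissociated* if its subsets have distinct Euler vectors. Then $2^{|Z|}\le(2|Z|+1)^m$, so $|Z|\le s$, where $s=4m^2$. Let $N=\lfloor2^{n-L-1}/s\rfloor$. For $i=1,\dots,N$, let $Z_i$ be a maximal dissociated subset of $B\setminus(Z_1\cup\dots\cup Z_{i-1})$. Put $B'=B\setminus\bigcup_iZ_i$.

For $\mu\in B'$ and any $i$, the set $Z_i\cup\{\mu\}$ is not dissociated. Hence
$$e(\mu)=e(Z^+)-e(Z^-)\quad\text{for some disjoint }Z^+,Z^-\subseteq Z_i.\tag{5}$$

Call a vector *cheap* if it can be written $\sum_{\mu\in B'}c_\mu e(\mu)$, with integers $c_\mu$ such that $\sum|c_\mu|$ is moderate.

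**Lemma 7.3.** *There is a moderate integer $q\ge1$ such that $q\mathbf 1_S$ is cheap for every $S\in\Gamma$.*

*Proof.* Call a valuation *good* if it lies in an $L$-dimensional cube that avoids $\bigcup_iZ_i$. Call a cube good if all its valuations are good. We have $|\bigcup_iZ_i|\le2^{n-L-1}$. So, for each $I\subseteq V$ of size $L$, at least half of the $I$-cubes avoid this union. Taking $I\supseteq S$ shows that at least half of the $S$-cubes are good, for each $S\in\Gamma$.

For each good $\nu$, Lemma 7.2 gives an integer $1\le a(\nu)\le H$ such that $a(\nu)e(\nu)$ is cheap. For a good $S$-cube $C$ with $S\in\Gamma$, let $a(C)$ be the least common multiple of the $a(\nu)$ with $\nu\in C$. Then $a(C)\le H^{2^t}$ is moderate, and $a(C)e(C)$ is cheap.

Let $g_S$ be the greatest common divisor of the $a(C)$ over all good $S$-cubes $C$. It is already the gcd of at most $1+2^t\log H$ of them, since each strict decrease of a gcd at least halves it. So $g_S$ is an integer combination of these numbers. Its coefficients can be taken moderate, by reducing all but the first modulo the first number. By (2), the corresponding combination of the vectors $\pm a(C)e(C)$ is a cheap vector $u_S$ that has entry $g_S$ at $S$ and is supported on the supersets of $S$.

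Let $g$ be the least common multiple of the $g_S$. We claim that $g$ is moderate. A prime power that divides $g$ divides some $g_S$. It therefore divides $a(\nu)$ for at least one $\nu$ in each good $S$-cube, hence for at least $2^{n-|S|-1}\ge2^{n-t}$ valuations. Thus $g^{2^{n-t}}$ divides $\prod_{\nu\text{ good}}a(\nu)$, which is at most $H^{2^n}$. This gives $g\le H^{2^t}$.

The matrix with columns $(g/g_S)u_S$ has the form $g\,\mathrm{Id}+E$, where $E$ has moderate entries. Chains in $\Gamma$ have at most $t$ members, so $E^t=0$. Consequently,
$$(g\,\mathrm{Id}+E)\sum_{i=0}^{t-1}g^{t-1-i}(-E)^i=g^t\,\mathrm{Id}.$$
The second factor is an integer matrix with moderate entries, so we can take $q=g^t$. ∎

### 7.3 Realizing vectors inside $B$

Let $D=\lceil q(1+m\ln q)\rceil$, which is moderate.

**Lemma 7.4.** *Let $v\in q\mathbb Z^\Gamma$ with $\|v\|\le mD$, and let $X\subseteq 2^V$ with $|X|\le2^{n/2}$. There is a set $R\subseteq B\setminus X$ with $e(R)=v$, whose size has a moderate bound independent of $v$ and $X$.*

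*Proof.* Let $G\subseteq B'$ be the set of valuations used in the $m$ expressions of Lemma 7.3. Then $|G|$ is moderate. There is also a moderate $K$ such that every $v'\in q\mathbb Z^\Gamma$ can be written $\sum_{\mu\in G}c_\mu e(\mu)$ with integers $|c_\mu|\le K\|v'\|$.

*Switches.* Distribute the indices $1,\dots,N$ as evenly as possible among the elements of $G$. For each index $i$ given to $\mu$, fix a pair $(Z^+,Z^-)$ as in (5). We call it a *switch* for $\mu$, with *sides* $Z^+$ and $Z^-$. A side may be empty. Different switches are disjoint, so at most $2^{n/2}$ of them meet $X$. Hence, for some moderate $K'$, each $\mu\in G$ has at least $4\cdot2^n/K'$ switches that avoid $X$.

*A random approximation.* Divide $B$ into *items*: the sides of the switches, and the remaining singletons. Select each item independently with probability $\varepsilon=\lambda^22^{-n}\le 1/2$, where $\lambda$ is a moderate number to be chosen. Let $R_0$ be the union of the selected items.

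Since $B$ is balanced, $e(R_0)$ has mean zero. Items have size at most $s$, so
$$\mathbb E\sum_{T\in\Gamma}e_T(R_0)^2\le m\varepsilon s2^n=ms\lambda^2.$$
We also have $\mathbb E|R_0|\le\lambda^2$, and $R_0$ meets $X$ with probability at most $\varepsilon|X|=o(1)$.

For $\mu\in G$ and a sign, count the switches for $\mu$ that avoid $X$ and in which exactly the side of that sign is selected. This count is binomial, with mean at least $2\lambda^2/K'$. By Chebyshev's inequality, it is below $\lambda^2/K'$ with probability at most $2K'/\lambda^2$.

Suppose that $\lambda^2\ge16|G|K'$. Then $R_0$ avoids $X$ with probability $1-o(1)$, and each of the following conditions fails with probability at most $1/4$:

- $\|e(R_0)\|\le2\lambda\sqrt{ms}$;
- $|R_0|\le4\lambda^2$;
- all $2|G|$ counts are at least $\lambda^2/K'$.

Fix a selection that avoids $X$ and satisfies all three.

*Correction.* Repeatedly set aside nonempty families of selected items whose Euler vectors sum to an element of $q\mathbb Z^\Gamma$. By the zero-sum theorem, fewer than $D$ items are left over. Deselect the leftover items, and let $R_1$ be the union of those still selected. Each count has dropped by less than $D$.

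Now $v-e(R_1)$ lies in $q\mathbb Z^\Gamma$. So it equals $\sum_{\mu\in G}c_\mu e(\mu)$ with
$$|c_\mu|\le K\big(mD+2\lambda\sqrt{ms}+Ds\big).$$
This bound is linear in $\lambda$, with moderate coefficients independent of $\lambda$. We can therefore choose a moderate $\lambda$, with $\lambda^2\ge16|G|K'$, for which it is at most $\lambda^2/K'-D$.

If $c_\mu>0$, take $c_\mu$ switches for $\mu$ that avoid $X$ and in which only $Z^-$ is selected, and select $Z^+$ instead. If $c_\mu<0$, do the opposite with $|c_\mu|$ switches. By (5), the resulting set $R$ has $e(R)=v$. It avoids $X$, and its size is at most $4\lambda^2+s\sum|c_\mu|$, which is moderate. ∎

### 7.4 Proof of Theorem 7.1

By the zero-sum theorem, we can repeatedly extract from $A$ a nonempty piece of size at most $D$ whose Euler vector lies in $q\mathbb Z^\Gamma$, until fewer than $D$ valuations remain. Since $e(A)=0$, the remaining valuations, if any, form one more such piece.

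Order the pieces by the Steinitz lemma. The partial sums $s_i$ then lie in $q\mathbb Z^\Gamma$ and have norm at most $mD$. Lemma 7.4 gives sets $R_i,R'_i\subseteq B$ of moderate size that satisfy (4), each avoiding the previous three.

The sets $R_i\cup R'_i$ and $R'_{i-1}\cup A_i\cup R_i$ are balanced and have moderate size, so they are fragmentable by Proposition 4.1. By Lemma 4.4, so is $A$. ∎

## 8 Open Problems and Future Work

**Low degrees.** Our exact results concern degrees close to $n$. In general, the fragmentation width is at most the decision tree depth, which is $O(\deg(\varphi)^3)$ [12]. Theorem 6.2 shows that iterating a fixed function cannot separate width from degree by more than a constant factor.

**Open problem 1.** Is $\mathrm{fw}(\varphi)=O(\deg\varphi)$? Can $\mathrm{fw}(\varphi)-\deg\varphi$ be arbitrarily large?

**The role of monotonicity.** The function $\kappa$ is not monotone, and the range of Theorem 7.1 is much shorter than that of Corollary 5.2.

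**Open problem 2.** Does $\mathrm{fw}(\varphi)=\deg\varphi$ hold for all monotone functions? Is there an $\varepsilon>0$ such that it holds for all functions of degree at least $(1-\varepsilon)n$?

**General UCQs.** For an arbitrary safe UCQ, the hard terms need not be covered by a complex satisfying $(*)$ on which all terms cancel. Our results therefore do not settle whether all safe UCQs are in d-D(PTIME).

## 9 Conclusion

Monet's characterization of fragmentability is the first case of a relation between degree and fragmentation width. The two measures can differ, but they agree in the ranges given by Corollary 5.2 and Theorem 7.1, and they have the same growth rate under iterated composition. For monotone queries, disjoint unions and complements can reproduce exponentially many cancellations at once, provided that the terms to be avoided form an upward-closed family satisfying $(*)$.
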